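# Exact separation of multi-row cuts with a constant or logarithmic number of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study separation over the mixed-integer hull of an arbitrary rational polyhedron with a fixed number $m$ of integer variables. The numbers of continuous variables and of constraints are unrestricted. For $m=2$, we show that a constant number of linear programs suffices, whatever the dimension and the data. For every fixed $m$, $O(\log\varphi)$ linear programs suffice, where $\varphi$ is the input length. Each program consists of a bounded number of copies of the input constraints and a bounded number of side constraints. For $m\ge3$, the logarithm is necessary for deterministic algorithms that see the polyhedron only through the optimal values of such programs. The constants are large, and the results are theoretical.

**Keywords** Integer Programming, Cutting Planes, Multi-row Cuts, Disjunctive Programming

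## 1 Introduction

A cut is usually derived from a relaxation that keeps only a few integrality constraints. Let $P\subseteq\mathbb R^m\times\mathbb R^n$ be a rational polyhedron and let $P_I:=P\cap(\mathbb Z^m\times\mathbb R^n)$. The separation problem asks whether a given point lies in $\operatorname{conv}(P_I)$, and for a violated valid inequality if it does not. When $m=1$, the point itself indicates which disjunction to use, and one cut-generating linear program [2] settles the question. When $m\ge2$, the disjunction has to be found.

Most work on this question concerns the model $x=f+Rs$, $s\ge0$, of Andersen, Louveaux, Weismantel and Wolsey [1]. Basu, Hildebrand and Köppe [4] describe its polar with polynomially many constraints for fixed $m$. For two rows, Louveaux and Poirrier [14] give a smaller formulation and a row-generation algorithm. That algorithm has no polynomial guarantee, yet it solves only about eleven linear programs per call in their experiments. They conclude by proposing to restore the constraints that the model drops, which Louveaux, Poirrier and Salvagnin [15] later did computationally.

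Once such constraints are restored, the hull can have exponentially many vertices and facets, even for $m=1$ [12]. Separation remains polynomial for fixed $m$, by Lenstra's algorithm [13] and the equivalence of optimization and separation [11]. However, the bound on the number of mixed-integer programs solved in this way grows polynomially with $n$ and with the input length $\varphi$.

Bounds that depend on $m$ alone are known for related tasks. Dash et al. [8] show that every valid inequality follows from a disjunction of bounded size, which is built from the inequality. Cevallos, Weltge and Zenklusen [6] approximate the hull, to any fixed accuracy, with a bounded number of slices. Bhardwaj and Narayanan [5] decide mixed-integer feasibility with a bounded number of split cuts. Our task is to find an exact disjunction without knowing the inequality.

We prove three main results, for arbitrary rational $P$.

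1. For $m=2$, separation takes a constant number of linear programs (Theorem 1). A deepest cut, in the sense of [14], takes $O(\log\varphi)$ (Theorem 2).
2. For every fixed $m$, separation takes $O(\log\varphi)$ linear programs (Theorem 3).
3. For $m\ge3$, a deterministic algorithm that sees $P$ only through the optimal values of such programs needs $\Omega(\log\varphi)$ of them (Theorem 4).

For a polytope, each program has length $O(\varphi)$, and all other computations take place in fixed dimension. Exact separation therefore reduces to linear programming and fixed-dimensional lattice computations with only a logarithmic number of calls. In the model of Theorem 4, two is the largest number of integer variables for which a constant number suffices. Our algorithms differ from that of [14], and we do not bound the number of iterations of the latter.

Section 2 introduces the notation and three lemmas. Section 3 treats two integer variables, Section 4 any fixed number, and Section 5 the lower bound.

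## 2 Decompositions and flat sets

In Sections 2–4, the constants in $O(\cdot)$ depend only on $m$. We assume that $P$ is a nonempty polytope given by inequalities, and we replace the point to be separated by a rational polyhedron $W$. The *separation problem* is to show that $W$ meets $\operatorname{conv}(P_I)$, or to find an inequality valid for $P_I$ and violated by every point of $W$. The total encoding length is $\varphi\ge2$.

This covers unbounded $P$ as well. There is a box $B$ of polynomial encoding length with
$$\operatorname{conv}(P_I)=\operatorname{conv}((P\cap B)_I)+\operatorname{rec}(P),$$
see [12, Lemma 2]. To separate a point $p$, we use the polytope $P\cap B$ and $W=p-\operatorname{rec}(P)$. This changes $\log\varphi$ only by a constant factor.

**Notation 1.** Let $C:=\{(\lambda,\lambda x,\lambda s):\lambda\ge0,\ (x,s)\in P\}$. We call $v\in C$ a *piece*. It has *weight* $\lambda(v)=\lambda$, *moment* $X(v)=\lambda x$ and, if $v\ne0$, *position* $x(v)=x$.

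For a polyhedron $Q\subseteq\mathbb R^m$, the cone $C(Q)$ consists of $0$ and the pieces with position in $Q$. The cone $C_I(Q)$ is generated by the pieces with position in $Q\cap\mathbb Z^m$, and $C_I:=C_I(\mathbb R^m)$. Finally, $\widehat W$ is the cone generated by $\{1\}\times(W\cap P)$.

All these cones are polyhedral. Writing $v\in C(Q)$ takes one copy of the constraints of $P$, and constraints on $\lambda(v)$ and $X(v)$.

**Definition 1.** *A* cover *is a finite family $\mathcal R$ of polyhedra whose union contains $\mathbb Z^m$.*

For a cover $\mathcal R$, the system
$$v^Q\in C(Q)\quad(Q\in\mathcal R),\qquad \sum_{Q\in\mathcal R}v^Q\in\{1\}\times W \tag{1}$$
is feasible whenever $W$ meets $\operatorname{conv}(P_I)$. If it is infeasible, Farkas' lemma yields a separating inequality through one more linear program [2]. We therefore look for a suitable cover of bounded size.

A *lattice subspace* is the affine hull $H$ of some points of $\mathbb Z^m$. If $\dim H=d$, we identify $H$ with $\mathbb R^d$ so that its integer points become $\mathbb Z^d$.

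**Definition 2.** *A* slab *of $H$ is a set $\{l\le\pi x\le r\}$ with $\pi\in\mathbb Z^d$ primitive and $l,r\in\mathbb Z$. Its* layers *are the lattice subspaces $\{\pi x=h\}$, $h=l,\dots,r$. Its* sides *are $\{\pi x\le l-1\}$ and $\{\pi x\ge r+1\}$.*

A set $Y\subseteq H$ has *width at most $N$* if some nonzero $\pi\in\mathbb Z^d$ satisfies $|\pi(y-y')|\le N$ for all $y,y'\in Y$. By the flatness theorem (see [13, 16]), there is $\omega=\omega(m)\ge1$ such that, if $d\ge1$, every polytope in $H$ without integer points has width at most $\omega$.

We use two standard facts. The optimal value and each vertex coordinate of a linear program of length $\psi$ have length $O(\psi)$. A lexicographic optimization with $O(1)$ objectives takes $O(1)$ linear programs.

The first lemma uses the parity argument familiar from Doignon's theorem [9, 16].

**Lemma 1.** *Every $v\in C_I$ is a sum of at most $2^m$ pieces with integer positions.*

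*Proof.* Only finitely many integer positions are possible. Write $v$ as a sum with at most one piece at each, minimizing $\sum_j\lambda_j\|x^j\|^2$. The minimum exists by compactness. Suppose that two nonzero pieces have distinct positions congruent modulo 2. Remove from each a multiple of itself, the two multiples having the same small weight. Their sum is a piece at the midpoint, which is integer. This lowers the objective, a contradiction. □

The next lemma drives both algorithms. For a linear form $\gamma$, its *depth* on $H$ is the least $D\ge0$ such that $\gamma(v)\ge-D\lambda(v)$ for all $v\in C(H)$.

**Lemma 2.** *Let $\dim H\ge1$, and let $\gamma$ be nonnegative on $C_I(H)$ with depth $D$ on $H$. For $N\ge0$, every polytope $Y$ contained in the convex set*
$$\{x(u):u\in C(H),\ \lambda(u)=1,\ \gamma(u)<ND\}$$
*has width at most $(N+1)\omega$.*

*Proof.* If $D=0$, the set is empty. Otherwise, take $\bar u\in C(H)$ of weight 1 with $\gamma(\bar u)=-D$. For each $u$ as in the statement, $\gamma(u+N\bar u)<0$, so the position of $u+N\bar u$ is not integer. The polytope $(Y+Nx(\bar u))/(N+1)$ thus has no integer point, and the flatness theorem applies. □

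The third lemma is a variant of the rounding step of [13].

**Lemma 3.** *Let $H$ have dimension $d\ge1$ and encoding length $O(\varphi)$. Let $Y$ be a rational polytope of positions of pieces in $C(H)$, and let $N=O(1)$. With $O(1)$ lexicographic optimizations over $Y$,*
- *we can show that $Y$ does not have width at most $N$, or*
- *we can find a slab of $H$ that contains $Y$ and has $O(1)$ layers.*

*The slab and its layers have encoding length $O(\varphi)$, with a bound independent of $Y$.*

*Proof.* If $Y$ is empty, any fixed slab will do. Otherwise, find $y^0\in Y$. For $i=1,\dots,d$, choose $c^i\ne0$ orthogonal to $e^1,\dots,e^{i-1}$, and find $y^i\in Y$ maximizing $|c^i(y^i-y^0)|$. If the maximum is positive, set $e^i:=y^i-y^0$. If it is zero, set $e^i:=c^i$ and call $i$ a dummy index.

For $y\in Y$, write $y-y^0=\sum_i\alpha_ie^i$ and multiply by $c^d,\dots,c^1$ in turn. This gives $\alpha_i=0$ for dummy indices and $|\alpha_i|\le1+\sum_{l>i}|\alpha_l|$ for the others. Hence $\sum_i|\alpha_i|<2^d$.

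By integer programming in dimension $d$, look for $\pi\ne0$ with $|\pi(y^i-y^0)|\le N$ for all $i$. If there is none, $Y$ does not have width at most $N$. Otherwise $|\pi(y-y^0)|\le2^dN$ on $Y$.

It remains to control the length of $\pi$. Let $U=2^{O(\varphi)}$, $U\ge2$, be an integer bound on the $\ell_1$-diameter of the set of positions in $H$. Suppose that $\|\pi\|_\infty>U^d$. Dirichlet's theorem gives integers $1\le q\le U^d$ and $\pi'\ne0$ with
$$\big\|\pi'-q\pi/\|\pi\|_\infty\big\|_\infty\le1/U .$$
They can be found by integer programming in dimension $d+1$. Then $|\pi'(y-y^0)|\le2^dN+1$ on $Y$, and we use $\pi'$ instead of $\pi$. Finally, divide by the greatest common divisor and round the ends of the slab outwards. □

## 3 Two integer variables

**Theorem 1.** *For $m\le2$, the separation problem can be solved with $O(1)$ linear programs of length $O(\varphi)$. Each consists of $O(1)$ copies of the input constraints and $O(1)$ constraints on weights and moments, or is the dual of such a program. The remaining work consists of $O(1)$ lattice computations, each on $O(1)$ numbers of length $O(\varphi)$.*

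Here a lattice computation is a change of lattice basis or an integer program of fixed size.

We first describe the idea. Sort the pieces of a decomposition by decreasing weight. If a cut exists, Lemma 2 confines the heaviest piece to a thin slab. Once integrality is enforced in that slab, the same lemma confines the second piece, however much lighter it is. By Lemma 1, this can only happen a few times. To enforce integrality in a slab, we need to handle lines.

A *program with lines* is a linear system on $O(1)$ pieces, some of which must also lie in $C_I(H)$ for given lattice lines $H$. It has a list $g$ of $O(1)$ objectives, minimized lexicographically, and its optimum is $+\infty$ if it is infeasible. We require each objective to be bounded below once the previous ones are fixed, even when the cones $C_I(H)$ are relaxed to $C(H)$. Appending first the weight and then the moment of a piece to $g$ preserves this property.

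**Lemma 4.** *A program with lines, of length $O(\varphi)$, can be solved with $O(1)$ linear programs of length $O(\varphi)$. We also obtain, for each line $H$, two half-lines $H^-,H^+$ covering its integer points, such that replacing every $C_I(H)$ by $C(H^-)+C(H^+)$ preserves the optimum.*

*Proof.* We use induction on the number of lines. Let $g^*$ be the optimum, and consider one condition $v\in C_I(H)$.

First relax it to $v\in C(H)$. By induction, we find the optimum $g^0$, together with the weight and moment of $v$ in some optimal solution $w^0$. If this program is infeasible or the weight is zero, then $g^0=g^*$ and any splitting of $H$ works.

Otherwise, let $y$ be the position of $v$, and set $H^-:=\{x\le\lfloor y\rfloor\}$ and $H^+:=\{x\ge\lfloor y\rfloor+1\}$. By induction, solve the program with $v\in C(H^-)+C(H^+)$. Its optimum $g^1$ satisfies $g^0\le g^1\le g^*$.

Suppose that $g^1<g^*$, and let $w^1$ attain $g^1$. Every point of the segment $[w^0,w^1]$ satisfies all the other conditions and has value below $g^*$. Hence its $v$-component is not in $C_I(H)$. So some linear form $\gamma$ is nonnegative on $C_I(H)$ and negative on the $v$-components of $w^0$ and $w^1$.

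The positions of the pieces of $C(H)$ with $\gamma<0$ form an interval that contains $y$ and no integer. Therefore $\gamma\ge0$ on $C(H^-)+C(H^+)$, which contradicts the choice of $w^1$.

Each line at most doubles the number of programs and multiplies their length by a constant. □

For a slab $S$ of $\mathbb R^2$, or for $S=\emptyset$, define the polytope
$$Y(S):=\{x(u):\ u,u'\in C,\ v\in C_I(S),\ \lambda(u)=1,\ \lambda(u')\le5,\ u+u'+v\in\widehat W\}.$$
The cone $C_I(S)$ is the sum of the cones $C_I(H)$ over the layers $H$ of $S$. Hence Lemma 4 lets us optimize over $Y(S)$.

> **Algorithm 1: Separation with two integer variables**
>
> *Initialization:* $S_0:=\emptyset$.
>
> *Step A:* For $t=1,\dots,5$, apply Lemma 3 to $Y(S_{t-1})$ with $N=6\omega$. If a slab is returned, call it $S_t$. Otherwise, report that $W$ meets $\operatorname{conv}(P_I)$ and stop.
>
> *Step B:* Let $Q^-,Q^+$ be the sides of $S_5$. Apply Lemma 4 to
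> $$v\in C_I(S_5),\qquad v^\pm\in C(Q^\pm),\qquad v+v^-+v^+\in\{1\}\times W.$$
> If this is feasible, report that $W$ meets $\operatorname{conv}(P_I)$. Otherwise, derive a cut from the cover formed by $Q^\pm$ and the half-lines.

*Proof of Theorem 1.* For $m=1$, Lemma 4 suffices. Let $m=2$. The bounds on the work follow from Lemmas 3 and 4, and any cut returned is correct. We must justify the two reports.

Suppose that $W$ misses $\operatorname{conv}(P_I)$. Then some linear form $\gamma$ is nonnegative on $C_I$ and negative on $\widehat W\setminus\{0\}$. Let $D$ be its depth on $\mathbb R^2$. In the definition of $Y(S)$ we have $\gamma(u)<-\gamma(u')\le5D$. By Lemma 2, $Y(S)$ has width at most $6\omega$. So a report in Step A is correct.

For Step B, we show that every solution has $v^-=v^+=0$. Suppose not. Split $v$ into at most four pieces with integer positions, by Lemma 1. List these and $v^\pm$ by decreasing weight, omitting zero pieces, and call their positions $y^1,y^2,\dots$. Let $r\le5$ be the first index that belongs to $v^-$ or $v^+$.

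We claim that $y^j\in S_t$ whenever $j\le\min\{t,r\}$, and use induction on $t$. The first $j-1$ pieces have integer positions in $S_{t-1}$, so their sum lies in $C_I(S_{t-1})$. The pieces after the $j$th have total weight at most five times its weight. After scaling, this shows that $y^j\in Y(S_{t-1})\subseteq S_t$.

Thus $y^r\in S_5$. This is impossible, because $y^r$ lies in a side of $S_5$. □

The cut of Theorem 1 need not define a facet, nor be the deepest one. We next add an objective.

**Theorem 2.** *Let $m=2$, and let $W\subseteq\mathbb R^{2+n}\times\mathbb R_+$ be a rational polyhedron. The value*
$$t^*:=\min\{t:(z,t)\in W,\ z\in\operatorname{conv}(P_I)\}$$
*can be computed in polynomial time with $O(\log\varphi)$ linear programs as in Theorem 1. We also obtain a cover with $O(1)$ members whose disjunctive relaxation has value $t^*$.*

For the model of [14], take $W=\{(x,s,t):s\le t\hat s,\ t\ge0\}$. Truncating $P$ to the box of Section 2 does not change $t^*$. The multipliers of the constraints $s\le t\hat s$ then give a valid inequality $\alpha s\ge1$ that minimizes $\alpha\hat s$, with minimum $1/t^*$.

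*Proof.* In round 0, solve the linear relaxation and let $y^0$ be the position of an optimal solution. In round $k\ge1$, define
$$B_k:=\{\pi\in\mathbb R^2:|\pi(y^i-y^0)|\le2\omega\text{ for all }i<k\}.$$
Stop if $B_k\cap\mathbb Z^2=\{0\}$. Otherwise, choose a primitive $\pi$ minimizing $\max_{i<k}|\pi(y^i-y^0)|$, with $\pi=(1,0)$ in round 1. Take the slab whose layers $\pi x=h$ satisfy $|h-\pi y^0|\le4\omega$. By Lemma 4, minimize $t$ over decompositions $v+v^-+v^+$ for this slab, as in Step B.

Stop if any round is infeasible, or if $v^-=v^+=0$. Otherwise, let $y^k$ be the position of the heavier of $v^-$ and $v^+$. Then
$$|\pi(y^k-y^0)|>4\omega. \tag{2}$$
At the end, return the round of largest value and its cover.

Every round solves a relaxation. If it is infeasible or has $v^\pm=0$, its value is $t^*$. Suppose instead that we stop with $B_k\cap\mathbb Z^2=\{0\}$, and that all the values are below $t^*$. By convexity of $W$, the convex hull of the points $z$ of all rounds misses $\operatorname{conv}(P_I)$. So a single form $\gamma$, nonnegative on $C_I$, is negative at all the corresponding $(1,z)$. Let $D$ be its depth. Each heavier piece, scaled to weight 1, has $\gamma<D$. By Lemma 2, $\operatorname{conv}\{y^0,\dots,y^{k-1}\}$ has width at most $2\omega$, a contradiction.

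We now count the rounds. By (2), the points $y^0,y^1,y^2$ are affinely independent. Hence $B_3$ has radius $2^{O(\varphi)}$, which also bounds all later directions. For $k\ge3$, let $N_k:=|B_k\cap\mathbb Z^2|$, and let $\mu\ge1$ be the largest integer with $\mu\pi\in B_k$.

By the choice of $\pi$, no two integer points of $B_k$ are congruent modulo $2\mu+2$. So $N_k\le(2\mu+2)^2$. Comparing points modulo 4 gives $|2B_k\cap\mathbb Z^2|\le16N_k$. By (2), the sets $(B_{k+1}\cap\mathbb Z^2)+j\pi$ with $|j|\le\mu$ are disjoint, and they lie in $2B_k$. Therefore
$$N_{k+1}\le\frac{16N_k}{2\mu+1}\le22\sqrt{N_k}.$$
Also $N_{k+1}<N_k$, since $\pi\notin B_{k+1}$. As $N_3=2^{O(\varphi)}$, there are $O(\log\varphi)$ rounds. □

## 4 Any fixed number of integer variables

**Theorem 3.** *For every fixed $m$, the separation problem can be solved with $O(\log\varphi)$ linear programs and lattice computations as in Theorem 1. The only further work is a search that takes time polynomial in $\log\varphi$.*

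For $m\ge3$, pieces lie in several subspaces on which the unknown cut can have very different depths. Comparing their weights directly then tells us nothing. We guess the logarithms of the weights instead. Each guess gives information on a whole sector of weight vectors, and a few sectors cover them all.

Let $J$ be a set of $\kappa=O(1)$ indices, let $\Lambda\ge2$ be an integer, and let $G:=\{0,\dots,\Lambda\}^J$. For $a\in\mathbb Z^J$ and $j\in J$, define
$$\operatorname{sec}_j(a):=\{b\in G:\ b_i-b_j\le a_i-a_j\text{ for all }i\in J\}.$$

**Lemma 5.** *Suppose that an oracle assigns a label $j(a)\in J$ to each queried $a\in G$. With $O(\log\Lambda)$ queries, and time polynomial in $\log\Lambda$, we can find at most $\kappa+1$ queried points whose sectors $\operatorname{sec}_{j(a)}(a)$ cover $G$.*

The first half of the proof uses the balanced-point idea of Chen, Li and Yannakakis [7].

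*Proof.* Let $G'\ne\emptyset$ be the part of $G$ not yet covered. Choose $a\in\mathbb Z^J$ minimizing the convex function
$$\Phi(a):=\sum_{b\in G'}\max_i(b_i-a_i)+\frac{|G'|}{\kappa}\sum_ia_i .$$
The minimum exists, because $\Phi$ is bounded below and takes values in $\mathbb Z/\kappa$. Lowering $a_j$ by one changes $\Phi$ by $|G'\cap\operatorname{sec}_j(a)|-|G'|/\kappa$. Hence every sector at $a$ contains at least a fraction $1/\kappa$ of $G'$.

In particular, all these sectors are nonempty, so the coordinates of $a$ differ by at most $\Lambda$. After adding a constant to all of them, we may assume that $a\in G$. Query $a$ and repeat. After $O(\log\Lambda)$ queries, $G$ is covered.

To discard sectors, we use the max-plus Helly theorem [10]. Call a subset of $\mathbb R^\kappa$ *max-plus convex* if it contains the coordinatewise maximum of $b$ and $b'-c\mathbf 1$ whenever it contains $b,b'$ and $c\ge0$. The theorem states that a finite family of such sets with empty intersection has at most $\kappa+1$ members with empty intersection.

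Apply it to $[0,\Lambda]^J$ and, for each queried $a$ with label $j$, the set
$$\{b:\ b_j-a_j+1\le\max_{i\ne j}(b_i-a_i)\}.$$
The points of $G$ in this set are those outside $\operatorname{sec}_j(a)$. A point common to all the sets would remain one after rounding down, so there is none. The theorem gives the required sectors.

For the running time, split $G'$ by the $O(\log\Lambda)$ hyperplanes that bound the sectors, including those at $a$. Barvinok's algorithm [3] then evaluates $\Phi$ and a subgradient in time polynomial in $\log\Lambda$. Convex integer minimization in fixed dimension [11] finds $a$. The final subfamily is found by enumeration, testing each candidate by counting. □

We build the cover gradually, while keeping the following property.

**Definition 3.** *A finite family $\mathcal R$ of polyhedra is* safe *if $\widehat W\cap\big(C_I+\sum_{Q\in\mathcal R}C(Q)\big)=\{0\}$.*

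The empty family is safe exactly when $W$ misses $\operatorname{conv}(P_I)$. For a safe cover, system (1) is infeasible.

Fix a family $\mathcal R$ with $O(1)$ constraints in total, and a lattice subspace $H_0$ of positive dimension, both of length $O(\varphi)$. A *node* is a list $(H_1,\dots,H_r)$ of lattice subspaces with $0\le r\le2^m$. A *solution* of the node consists of pieces
$$v^i\in C(H_i)\ \ (0\le i\le r),\qquad v^Q\in C(Q)\ \ (Q\in\mathcal R)$$
whose sum lies in $\widehat W$. Let $J:=\{i:0\le i\le r,\ \dim H_i\ge1\}$ and $\kappa:=|J|$.

For $a\in G$ and $j\in J$, let $Y_j(a)$ be the set of positions $x(u)$ over all solutions and all splittings $v^j=u+u'$ such that
$$u,u'\in C(H_j),\qquad\lambda(u)=1,\qquad\lambda(v^i)\le4\cdot2^{a_i-a_j}\quad(i\in J). \tag{3}$$
This is a polytope, and we can optimize over it by linear programming.

**Lemma 6.** *If $\mathcal R$ is safe, then for every node and every $a\in G$, some $Y_j(a)$ has width at most $(4\kappa+1)\omega$.*

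*Proof.* By safety, some form $\gamma$ is negative on $\widehat W\setminus\{0\}$ and nonnegative on $C_I$ and on every $C(Q)$. Let $D_i$ be its depth on $H_i$. For $i\notin J$, $H_i$ is an integer point and $D_i=0$. Choose $j\in J$ maximizing $2^{a_j}D_j$. Under (3),
$$\gamma(u)<\sum_{i\in J}\lambda(v^i)D_i\le4\kappa D_j .$$
Now apply Lemma 2. □

> **Algorithm 2: Refining $H_0$**
>
> *Initialization:* For $r=0,\dots,2^m$, create the node consisting of $r$ copies of $\mathbb R^m$. Process every node as follows.
>
> *Step A:* Run Lemma 5. To label $a$, apply Lemma 3 to each $Y_j(a)$ with $N=(4\kappa+1)\omega$, and return an index $j$ for which a slab is found. If there is none, report that $\mathcal R$ is not safe and stop.
>
> *Step B:* Consider each of the at most $\kappa+1$ retained points, with its label $j$ and its slab $S$. If $j=0$, record $S$. If $j\ge1$, create one new node for each layer of $S$, by substituting that layer for $H_j$.
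>
> *Output:* The recorded slabs and their *cells*. A cell is the intersection of $H_0$ with one side of each recorded slab.

Each node has $O(1)$ children, and each child has a smaller sum of dimensions. So there are $O(1)$ nodes, slabs and cells. By Lemma 3, they all have length $O(\varphi)$. None of these bounds depends on $\Lambda$, so we may choose $\Lambda$ afterwards.

**Lemma 7.** *There is a choice $\Lambda=O(\varphi)$ such that, if $\mathcal R$ is safe, it remains safe when the cells are added.*

*Proof.* Suppose that the enlarged family is not safe. By Lemma 1, some element of $\widehat W$ of weight 1 is a sum of pieces in the members of $\mathcal R$, pieces in the cells, and at most $2^m$ pieces with integer positions.

Fix these integer positions. The decompositions of this form make up a polytope of length $O(\varphi)$, with a bound independent of $\Lambda$. Take one of its vertices. For a suitable $\Lambda=O(\varphi)$, all its nonzero weights are at least $2^{-\Lambda}$.

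Let $v^1,\dots,v^r$ be its nonzero pieces at the fixed integer positions. Let $v^0$ be the sum of its pieces in the cells. Since $\mathcal R$ is safe, $v^0\ne0$. Set $b_i:=\Lambda+\lfloor\log_2\lambda(v^i)\rfloor$, so that $0\le b_i\le\Lambda$.

Among the nodes created with $r$ entries and with $x(v^i)\in H_i$ for all $i$, choose one with the smallest sum of dimensions. One of the initial nodes qualifies, so the choice is possible. The vector $(b_i)_{i\in J}$ lies in a retained sector $\operatorname{sec}_j(a)$ of this node. Let $S\supseteq Y_j(a)$ be the corresponding slab. Then
$$\lambda(v^i)\le2\cdot2^{a_i-a_j}\lambda(v^j)\qquad(i\in J).$$

If $j\ge1$, then (3) holds after scaling, with $u=v^j$. So the integer point $x(v^j)$ lies in a layer of $S$. The child for that layer contradicts the choice of the node.

If $j=0$, then $S$ was recorded, and each cell lies in a side of $S$. Group the pieces of $v^0$ by side to write $v^0=u+u'$ with $\lambda(u)\ge\lambda(v^0)/2$. Again (3) holds after scaling, so $x(u)\in S$. But $x(u)$ lies in a side of $S$, a contradiction. □

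*Proof of Theorem 3.* Start with $\mathcal R=\emptyset$ and a list containing $\mathbb R^m$. Repeatedly remove a subspace $H_0$ from the list. If it is a point, add it to $\mathcal R$. Otherwise, run Algorithm 2, add the cells to $\mathcal R$, and add the layers of the recorded slabs to the list.

The list and $\mathcal R$ together always cover $\mathbb Z^m$. Each subspace is replaced by $O(1)$ subspaces of smaller dimension. So the process ends after $O(1)$ steps, and all lengths remain $O(\varphi)$. We then solve (1).

If $W$ misses $\operatorname{conv}(P_I)$, Lemmas 6 and 7 show that $\mathcal R$ stays safe and that Algorithm 2 never stops with a report. Then (1) is infeasible and yields a cut. Consequently, any other outcome proves that $W$ meets $\operatorname{conv}(P_I)$.

There are $O(1)$ nodes in total, and each uses $O(\log\Lambda)=O(\log\varphi)$ linear programs. □

## 5 A lower bound for three integer variables

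We now take $W=\{p\}$ and make precise how the algorithms access $P$.

**Definition 4.** *A $K$-query specifies a linear objective and a polytope with at most $K$ inequalities, both in the weights and moments of at most $K$ pieces $v^j\in C$. The answer is the minimum of the objective subject to these inequalities and to $\sum_jv^j\in\mathbb R_+\cdot(1,p)$, or $+\infty$ if there is no solution.*

The algorithms of Theorems 1 and 3 decide membership using only $\varphi$ and $K$-queries with $K=O(1)$. Indeed, bounds of size $2^{O(\varphi)}$ on weights and moments can be added to their programs without changing any value.

**Theorem 4.** *Fix $m\ge3$ and $K$. Consider a deterministic algorithm that is given $p$ and a bound $\varphi$ on the input length, and that decides whether $p\in\operatorname{conv}(P_I)$ through $K$-queries. It needs $\Omega_K(\log\varphi)$ queries in the worst case, even for polytopes with five continuous variables.*

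It suffices to treat $m=3$, since further integer variables can be fixed to zero. We first build a polytope with few facets whose hull has a section close to a parabola. We place copies of it in two parallel planes. An adversary then hides the scale at which the two parabolas matter.

Let $\beta=(\sqrt5-1)/2$ and $U\ge4$. Let $\alpha$ be a rational of length $O(\log U)$ with $|\alpha-\beta|\le1/(12U^2)$. Define
$$R:=\{(x_1,x_2,\sigma,\theta):\ 0\le\sigma\le1,\ \ \sigma\le x_1\le U,\ \ |x_2-\alpha x_1|\le\theta\le1\},$$
and let $R_I$ be the set of its points with $x_1,x_2$ integer.

**Lemma 8.** *The inequality $\sigma^2\le4\theta x_1$ holds on $\operatorname{conv}(R_I)$. For $1/U\le\sigma\le1/4$, we have $(1,\alpha,\sigma,16\sigma^2)\in\operatorname{conv}(R_I)$.*

*Proof.* For integers $x_1\ge1$ and $x_2$, the product
$$(x_2-\beta x_1)(x_2-\beta x_1+\sqrt5x_1)=x_2^2+x_1x_2-x_1^2$$
is a nonzero integer. Hence $|x_2-\beta x_1|\ge1/(3x_1)$. So on $R_I$, either $x_1=\sigma=0$ or $\theta\ge1/(4x_1)$. The inequality holds in both cases, and it defines a convex set for $\theta,x_1\ge0$.

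The Fibonacci points $(1,1),(2,1),(3,2),\dots$ with $x_1\le U$ lie alternately above and below the line $x_2=\alpha x_1$. They satisfy $|x_2-\alpha x_1|\le1/x_1$. Choose two consecutive ones whose first coordinates satisfy $1/(4\sigma)<q<q'\le1/\sigma$.

Then $(1,\alpha)$ is a nonnegative combination of these two points, with total weight $\lambda\in[1/q',1/q]$. Put the remaining weight on the origin. The third coordinate can then take any value in $[0,\lambda]$, which includes $\sigma$. The fourth can take any value in $[\lambda/q,1]$, which includes $16\sigma^2$. □

Let $P^0\subseteq\mathbb R^3\times\mathbb R^5$ be the convex hull of the points
$$(x_1,x_2,0;\ 0,2\sigma,2\theta,0,0)\quad\text{and}\quad(x_1,x_2,1;\ 2x_1,0,0,2\sigma,2\theta),\qquad(x_1,x_2,\sigma,\theta)\in R.$$
For a polytope $\Theta\subseteq[0,1]^4$ with coordinates $(\sigma_1,\theta_1,\sigma_2,\theta_2)$, we use the instance
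$$P:=P^0-(\{0\}^4\times\Theta),\qquad p:=(1,\alpha,\tfrac12;\ 1,0,0,0,0).$$
In a decomposition of $p$ into points of $P_I$, each plane $x_3\in\{0,1\}$ has weight $1/2$, and $x_1$ has mean 1 in each plane. Lemma 8 therefore gives two facts.

**(A)** If $p\in\operatorname{conv}(P_I)$, then some point of $\Theta$ has $\sigma_k^2\le4\theta_k$ for $k=1,2$.

**(B)** If some point of $\Theta$ has $\theta_k=16\sigma_k^2$ and $1/U\le\sigma_k\le1/4$ for $k=1,2$, then $p\in\operatorname{conv}(P_I)$.

Given a query and $w=(\tau,\sigma_1,\theta_1,\sigma_2,\theta_2)$, let $F(w)$ be the minimum of its objective over pieces of $P^0$ that satisfy its inequalities and sum to
$$(\tau;\ \tau,\tau\alpha,\tau/2;\ \tau,\sigma_1,\theta_1,\sigma_2,\theta_2).$$
Since $\sum_j\lambda_j\Theta=(\sum_j\lambda_j)\Theta$, the answer to the query is the minimum of $F$ on the cone generated by $\{1\}\times\Theta$.

The function $F$ is convex and piecewise linear, and it does not depend on $\Theta$. Its domain is a polytope on which $0\le\sigma_k,\theta_k\le\tau$. Its epigraph is the projection of a system with $O(K)$ variables and constraints. So its domain splits into at most $B=B(K)$ relatively open polyhedra, called *regions*, on each of which $F$ is affine.

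*Proof of Theorem 4.* We answer $T$ queries in a way that is consistent both with a positive and with a negative instance.

**Step 1: Scales.** Set
$$B':=96B+2,\qquad h_t:=8(1000B')^{T-t},\qquad M_t:=2^{h_t},\qquad U:=2^{2h_0},\qquad e_0:=0.$$
At query $t$, we choose an *option* $i\in\{1,\dots,B'\}$ and set $e_t:=e_{t-1}+50\,i\,h_t$. Then $0\le e_{t'}-e_t\le h_t/10$ for all $t'>t$.

The *coordinates of stage $t$* are
$$\tilde\tau=\tau,\qquad\tilde\sigma_k=\sigma_k/a_k,\qquad\tilde\theta_k=\theta_k/a_k^2,\qquad\text{where }a_1=2^{-h_0+e_t},\ \ a_2=2^{-h_0-e_t}.$$
Below, $y$ stands for any of $\tilde\tau,\tilde\theta_1,\tilde\theta_2$. Between stage $t$ and a later stage, each ratio $y/\tilde\sigma_k$ changes by a factor of at most $M_t^{3/10}$.

Let $\mathcal T_t$ be the cone given, in the coordinates of stage $t$, by the six inequalities
$$y\le M_t\tilde\sigma_1+\tilde\sigma_2/M_t,\qquad y\le\tilde\sigma_1/M_t+M_t\tilde\sigma_2. \tag{4}$$
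Call $w\ge0$ *low at stage $t$* if every $y$ is at most $2\max_k\tilde\sigma_k/M_t$. We record two properties.

**(C)** A point that is low at stage $t$ satisfies $y\le\max_k\tilde\sigma_k/M_{t'}$ at each stage $t'>t$, because $2M_t^{-7/10}\le1/M_{t'}$. In particular, it lies in $\mathcal T_{t'}$.

**(D)** If $w\ge0$ lies in $\mathcal T_t$ and is not low, then (4) gives $\min_k\tilde\sigma_k>\max_k\tilde\sigma_k/M_t^2$ and $y\le2M_t\min_k\tilde\sigma_k$. Since $2M_tM_s^{3/10}<M_s$ for $s<t$, the point strictly satisfies the inequalities of every earlier $\mathcal T_s$.

**Step 2: Answering a query.** We claim that for some option, the minimum of $F$ on $\mathcal T_1\cap\dots\cap\mathcal T_t$ is $+\infty$ or is attained at a point that is low at stage $t$.

Suppose not, and write $M:=M_t$. Add a small generic linear term to $F$. The resulting function $F'$ has a unique minimizer on its domain. Moreover, for each option, its minimizers on $\mathcal T_1\cap\dots\cap\mathcal T_t$ also minimize $F$ there. Let $w^i$ be such a minimizer for option $i$. It is not low.

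By (D) and linear programming duality, $w^i$ minimizes $F'-\ell^i$ on the whole domain. Here $\ell^i$ is a nonnegative combination of the slacks of the inequalities (4) that are tight at $w^i$. By (D), the ratios $\sigma_1/\sigma_2$ of the points $w^i$ are distinct. Hence $\ell^i=0$ for at most one option.

Classify the other options by three items:

- the region $Z$ containing $w^i$;
- the set $E$ of coordinates $y$ that occur in a tight inequality (4);
- a coordinate $y'\in E$ whose two inequalities have the largest total multiplier $\mu>0$.

There are at most $24B$ classes, so some class contains five options. We restrict attention to these.

We use the following observation. Consider a square matrix of order at most five whose entries have absolute values
$$u_i\,v_k\,M^{50\,i\,p_k}\,c_{ik},\qquad u_i,v_k>0,\qquad1\le c_{ik}\le M^3,$$
where the integers $i$ are distinct and the integers $p_k$ are distinct. Such a matrix is nonsingular. Indeed, by the rearrangement inequality, one term of its determinant exceeds each of the others in absolute value by a factor of at least $M^{35}>5!$.

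In option $i$, the scale factors of $(\tau,\sigma_1,\theta_1,\sigma_2,\theta_2)$ are proportional to $M^{50ip_k}$, with the distinct exponents $p_k=0,1,2,-1,-2$. Let $N:=E\cup\{\sigma_1,\sigma_2\}$. By (D) and tightness, the scaled coordinates of $w^i$ in $N$ lie between $\min_k\tilde\sigma_k$ and $M^2\min_k\tilde\sigma_k$. By the observation, the projections of the $w^i$ span $\mathbb R^N$. Hence a linear form supported on $N$ that vanishes on $Z$ is zero.

The function $F'-\ell^i$ is affine on the relatively open set $Z$ and attains its minimum there, so it is constant on $Z$. The restrictions of the $\ell^i$ to $Z$ thus lie in the span of $F'$ and $1$. Since the $\ell^i$ are supported on $N$, any three of them are linearly dependent.

On the other hand, in scaled coordinates, the coefficients of $\tilde\sigma_1$ and $\tilde\sigma_2$ in $\ell^i$ lie in $[\mu/M,3\mu M]$, and that of $y'$ is $-\mu$. The observation, with exponents $-p_k$, shows that any three of the $\ell^i$ are linearly independent. This contradiction proves the claim.

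We choose an option given by the claim and return the corresponding minimum.

**Step 3: The two instances.** Let $\Theta^+$ consist of the points of $[0,1]^4$ that, with $\tau=1$, lie in all of $\mathcal T_1,\dots,\mathcal T_T$. Obtain $\Theta^-$ from it by adding, in the coordinates of stage $T$, the three inequalities
$$y\le(\tilde\sigma_1+\tilde\sigma_2)/8. \tag{5}$$
Both polytopes contain $(1,0,1,0)$, so they are nonempty. By (C) and $M_T=256$, every low minimizer from Step 2 satisfies all the inequalities (4) and (5). All our answers are therefore correct for both instances.

At stage $T$, consider the point with $\tau=\tilde\sigma_1=\tilde\sigma_2=1$ and $\tilde\theta_1=\tilde\theta_2=16$. It lies in $\mathcal T_T$ and is not low. By (D), it belongs to $\Theta^+$. By (B), this instance is positive.

Suppose that the instance $\Theta^-$ were also positive. Take the point given by (A), and let $\rho:=\max_k\tilde\sigma_k$. Inequality (5) for $\tilde\tau$ gives $\rho\ge4$. For the index $k$ attaining $\rho$, (A) and (5) give $\rho^2/4\le\tilde\theta_k\le\rho/4$. These are contradictory, so the instance is negative.

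Both instances are polytopes in $\mathbb R^8$ with $T^{O(1)}$ vertices, each of length $O(h_0)$. Their inequality descriptions thus have length $2^{O_K(T)}$. This bound and the point $p$ are fixed before any query is made. Hence we may take $T=\Omega_K(\log\varphi)$. □

## 6 Conclusion

For deterministic algorithms that use bounded-size queries, the number of linear programs needed for exact separation is constant with at most two integer variables, and of order $\log\varphi$ with any larger fixed number. The upper bounds allow arbitrary linear constraints. They therefore apply to multi-row models strengthened by variable bounds or by the remaining rows of the tableau. They do not cover integrality constraints on an unbounded number of nonbasic variables.

Two questions remain. The constant in Theorem 1 is far too large for computation, and we do not know how small it can be made. We also do not know whether $O(\log\varphi)$ linear programs suffice to find a deepest cut when $m\ge3$.
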